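\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,natbib,booktabs,enumitem,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{asump}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PN}{\mathbb{P}_N}
\newcommand{\I}{\mathbb{I}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\bfS}{\mathbf{S}}
\newcommand{\bfA}{\mathbf{A}}
\newcommand{\bfR}{\mathbf{R}}
\newcommand{\bfV}{\mathbf{V}}
\newcommand{\bc}{\bm{c}}
\newcommand{\bv}{\bm{v}}
\newcommand{\hb}{\widehat\beta}
\newcommand{\tb}{\widetilde\beta}

\begin{document}
\title{\Large\textbf{Second-Order Minimax Generalized Fitted Q-Iteration with Clustered Data}}
\author{Claude}
\date{Autonomous unpublished manuscript}
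\maketitle

\begin{abstract}
Generalized fitted Q-iteration (GFQI) estimates a linear optimal Q-function from $N$ cluster-level transitions. Its mean squared error is known to equal a sandwich variance plus $O(N^{-3/2}\log N)$, provided the model is Bellman complete and the best action wins by a fixed gap in every state. We determine the optimal exponent of this remainder. Under the same assumptions the remainder is $O(N^{-2})$, and no estimator does better. We then replace completeness by an identification condition, and the gap by a margin condition with any exponent $\alpha>0$. For $\alpha<2$ the worst-case remainder of GFQI has order $N^{-1-\alpha/2}$. For $\alpha<1$ this is not optimal: one shrinkage step, which does not use $\alpha$, reduces it to $N^{-1-\alpha/(1+\alpha)}$ up to logarithms. A lower bound over all estimators shows that the corrected estimator attains the minimax exponent for every $\alpha$.
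\end{abstract}

\noindent{\bf Key Words:} Reinforcement learning, clustered data, margin condition, second-order minimax risk.

\section{Introduction}
This paper concerns offline reinforcement learning (RL) from subjects who come in correlated groups, as when a mobile health trial recruits from several hospitals. For such data, \citet{hu2025} introduced generalized fitted Q-iteration (GFQI), which solves the Bellman equation through generalized estimating equations (GEE). Their main theorem expands the mean squared error (MSE) of the estimated coefficient of the optimal Q-function as
\begin{equation}\label{eq:old}
\E\|\hb-\beta^*\|^2=\frac{\tr\Lambda}{N}+O\Big(\frac{\log N}{N^{3/2}}\Big).
\end{equation}
Here $\Lambda$ is a sandwich covariance matrix, which is smallest among GEEs when the working correlation is correct.

The proof of \eqref{eq:old} needs the best action to beat all others by a fixed amount in every state. The estimated policy is then exactly optimal with high probability, and the maximum drops out of the Bellman equation. This is a strong requirement. If the state space is connected and the Q-function is continuous, it forces the optimal policy to take one action everywhere. A rule such as ``send a message when the step count is below a threshold'' is thus excluded.

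The main difficulty without a gap is that the maximum has kinks close to $\beta^*$, and these add to the MSE. We allow the gap to fall below $t$ with probability $O(t^\alpha)$, and we ask how much of the added error is unavoidable. Up to logarithms, the answer is $N^{-1-e(\alpha)}$, where
\begin{equation}\label{eq:exponent}
e(\alpha)=\begin{cases}\alpha/(1+\alpha),&0<\alpha\le1,\\ \alpha/2,&1\le\alpha\le2,\\ 1,&2\le\alpha\le\infty.\end{cases}
\end{equation}
The setting of \eqref{eq:old} is the endpoint $\alpha=\infty$. Our contributions are as follows.
\begin{enumerate}[leftmargin=*]
\item \textbf{Methodologically}, we add to GFQI one explicit step that pulls the estimate towards nearby decision boundaries. The step selects its own scale, and it switches itself off when $\alpha>1$.
\item \textbf{Theoretically}, we prove three results. (i) The remainder in \eqref{eq:old} is $O(N^{-2})$, and the expansion extends to every $\alpha>0$ without completeness and with an estimated working covariance. (ii) The corrected estimator attains the exponent \eqref{eq:exponent}, whereas GFQI misses it when $\alpha<1$. (iii) No estimator, of GEE type or otherwise, has a better exponent.
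\end{enumerate}

\section{Related works}
We discuss in turn the literature on estimating equations, on RL and on second-order risk.

\subsection{Generalized Estimating Equations}
GEE is due to \citet{liang1986}. \citet{chamberlain1987} showed that optimal instruments are first-order efficient under conditional moment restrictions, and \citet{ueno2011} derived them for temporal difference (TD) learning. Higher-order expansions for smooth estimating equations are classical \citep[see][]{newey2004}. The smooth part of our expansion follows that tradition.

\subsection{Reinforcement Learning}
The closest work is \citet{hu2025}, whose model and base algorithm we use. Two other branches are relevant.
\begin{enumerate}[leftmargin=*]
\item \textit{\textbf{Limit theory and margins}}. \citet{ertefaie2018} and \citet{li2025} derive limiting distributions for estimators of a linear optimal Q-function. Margin conditions come from classification \citep{audibert2007}. Fast regret rates in RL are obtained by \citet{hu2021} and \citet{wbg2026}. For stochastic Q-learning iterates, \citet{liu2026} and \citet{wang2026} study Gaussian approximations and distributional expansions. Our target is different: the smallest excess of the MSE over $\tr\Lambda/N$ that any estimator can guarantee.
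\item \textit{\textbf{Shrinkage of treatment contrasts}}. \citet{robins2004} identified the nonregularity caused by the maximum. \citet{chakraborty2010} and \citet{song2015} address it by shrinking small contrasts, and we borrow this idea. \citet{laber2010} point out that thresholding can do harm near ties. We identify when a suitable shrinkage improves the worst-case MSE, and by how much.
\end{enumerate}

\subsection{Second-Order Minimax Risk}
\citet{levit1980} and \citet{bickel1981} computed the second-order minimax risk for a bounded normal mean. Our lower bound averages an information inequality over a prior, as in \citet{brown1990}. As in nonsmooth functional estimation \citep{cai2011}, the prior has structure on a scale that the data cannot resolve. To our knowledge, the exponent \eqref{eq:exponent} is new even without clustering.

\section{Clustered Markov Decision Processes}
Each subject follows a Markov decision process (MDP) with an arbitrary state space, a finite action set $\cA$ with $|\cA|\ge2$, and discount factor $\gamma\in(0,1)$. A cluster has $M$ subjects, whose rewards and transitions may be dependent. The data are $N$ tuples $O_i=(\bfS_i,\bfA_i,\bfR_i,\bfS_i')$, each recording one transition of a whole cluster. They are listed cluster by cluster in time order. For a subject-level quantity $f$, let $\PN f$ be its average over all $NM$ subject-level transitions, and let $Pf=\E\,\PN f$.

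The optimal Q-function is $Q^*(a,s)=\phi(a,s)^\top\beta^*$ for known features $\phi\in\mathbb R^d$. Let $\pi_\beta(s)=\arg\max_a\phi(a,s)^\top\beta$, with a fixed rule for ties, and let $\pi^*=\pi_{\beta^*}$. Define
\[
\gap_a(s;\beta)=\{\phi(\pi_\beta(s),s)-\phi(a,s)\}^\top\beta,\qquad \gap(s)=\min_{a\ne\pi^*(s)}\gap_a(s;\beta^*).
\]
The TD error of a subject is
\[
\delta(\beta)=R+\gamma\max_a\phi(a,S')^\top\beta-\phi(A,S)^\top\beta .
\]
We write $\delta=\delta(\beta^*)$ and $D=\phi(A,S)-\gamma\phi(\pi^*(S'),S')$. Boldface collects the subjects of a cluster, so $\bm\delta$ is an $M$-vector and $\bm\phi$ is a $d\times M$ matrix.

An \emph{instrument} is a $d\times M$ matrix $\bm\Phi(\bfA,\bfS)$. Inside $\PN$ and $P$, the symbol $\Phi$ denotes the column belonging to the subject in question. Put
\[
W=P[\Phi D^\top],\qquad \Lambda=\Lambda(\bm\Phi)=M^{-2}\,W^{-1}\E[\bm\Phi\bm\delta\bm\delta^\top\bm\Phi^\top]W^{-\top}.
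\]
Then $\Lambda/N$ is the covariance of the linear term in the proof of Theorem 1 of \citet{hu2025}.\footnote{The matrix displayed in their statement differs from this covariance by the scalar $(1-\gamma)^2M$. We follow their proof.}

\section{Corrected Generalized Fitted Q-iteration}
We first recall GFQI and then describe the correction. Let $\B$ be the known ball around the origin specified in Assumption \ref{as:real}.

\smallskip\noindent\textbf{Algorithm I (GFQI).} Let $\widehat{\bm\Phi}$ be a fixed instrument $\bm\Phi$, or an estimate of it built from the TD errors of a pilot fit. Starting from $\beta^{(0)}=0$, GFQI iterates
\begin{equation}\label{eq:iter}
\beta^{(k+1)}=\beta^{(k)}+(\PN[\widehat\Phi\phi^\top])^{-1}\Psi_N(\beta^{(k)}),\qquad \Psi_N(\beta)=\PN[\widehat\Phi\,\delta(\beta)].
\end{equation}
Our results depend only on the equation being solved. We call a statistic $\hb\in\B$ a \emph{GFQI solution} if $\|\Psi_N(\hb)\|\le N^{-2}$ with probability at least $1-N^{-4}$. Proposition \ref{prop} shows that \eqref{eq:iter} yields a solution under completeness, and that minimizing $\|\Psi_N\|$ yields one in general.

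\smallskip\noindent\textbf{Algorithm II (Corrected GFQI).} Let $\lambda=N^{-1/2}\log N$, and let $\mathcal L$ be the set of scales $\lambda,2\lambda,4\lambda,\ldots$ that are smaller than $2\sqrt\lambda$. For $\ell\in\mathcal L$ define
\begin{align*}
\kappa_{a,\ell}(\beta)&=\{1+\gap_a(S';\beta)/\ell\}^{-2},\\
G_\ell(\beta)&=|\cA|^{-1}\,\PN\sum_{a\ne\pi_\beta(S')}\kappa_{a,\ell}(\beta),\\
g_\ell(\beta)&=\PN\sum_{a}\kappa_{a,\ell}(\beta)\{\phi(\pi_\beta(S'),S')-\phi(a,S')\}.
\end{align*}
Thus $G_\ell\in(0,1)$ measures how often two leading actions are within about $\ell$ of each other, and $-g_\ell$ points towards these ties. Let $\omega$ equal one on $[1/2,8]$, vanish outside $(1/4,16)$, and interpolate linearly in between. Given a GFQI solution $\hb$, the output is
\begin{equation}\label{eq:corr}
\tb=\hb-\lambda\,g(\hb),\qquad g=\sum_{\ell\in\mathcal L}\omega_\ell\,g_\ell,\qquad
\omega_\ell=\omega\Big(\frac{G_\ell}{\ell}\Big)+\omega\Big(\frac{\ell\,G_\ell}{\lambda}\Big).
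\end{equation}

The idea is as follows. Whenever $\hb$ has crossed a decision boundary, the step moves it back, and the gain outweighs the error caused by that kink. In return, shrinking at scale $\ell$ adds about $\lambda G_\ell/\ell+G_\ell^2$ to $N$ times the MSE. If $G_\ell\approx\ell^\alpha$ with $\alpha<1$, this cost is smallest when $\ell G_\ell\approx\lambda$, where it is about $N^{-\alpha/(1+\alpha)}$.

\section{Statistical Properties}
We bound the MSE of the two estimators and then give lower bounds. Table \ref{tab} summarizes the results. Assumptions \ref{as:bound}--\ref{as:weights} are stated in the Appendix. Their roles are as follows.
\begin{itemize}[leftmargin=*]
\item Assumptions \ref{as:bound}--\ref{as:mix} ask for bounded rewards, features and instruments, a linear $Q^*$, and geometric mixing. The reward function need not be linear.
\item Assumption \ref{as:id} says that the population GEE identifies $\beta^*$. It replaces completeness and stability, which together imply it.
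\item Assumption \ref{as:margin} is the margin condition $P\,\I\{\gap(S')\le t\}\le(C_0t)^\alpha$. A fixed gap corresponds to $\alpha=\infty$. With continuous states one typically has $\alpha=1$ \citep{hu2021}, and $\alpha<1$ describes treatment effects that accumulate near zero.
\item Assumption \ref{as:weights} is needed only when the instrument is estimated. It covers smooth moment estimators of a parametric working covariance, whether or not that covariance is correct.
\end{itemize}
All assumptions use one constant $C_0$. Implicit constants, and the meaning of ``large $N$'', depend only on $(C_0,\alpha,\gamma,d,|\cA|)$, and on $M$ if the instrument is estimated.

\begin{proposition}\label{prop}
\begin{enumerate}[leftmargin=*,label=(\roman*)]
\item With bounded $\phi$ and $\bm\Phi$, the assumptions of Theorem 1 of \citet{hu2025} imply Assumptions \ref{as:bound}--\ref{as:margin} with $\alpha=\infty$.
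\item Under Assumptions \ref{as:bound}--\ref{as:weights} and for large $N$, any measurable minimizer of $\|\Psi_N\|$ over $\B$ is a GFQI solution. If the linear class is also closed under the Bellman optimality operator, so is the projection of $\beta^{(K)}$ onto $\B$ for any $K\ge5\log N/\log(1/\gamma)$.
\end{enumerate}
\end{proposition}

\begin{table}[t]
\centering\small
\begin{tabular}{c|c|c|c|c}\toprule
Margin&\citet{hu2025}&GFQI&Corrected GFQI&Lower bound\\\midrule
$0<\alpha<1$&not covered&$N^{-1-\alpha/2}$&$N^{-1-\alpha/(1+\alpha)}$&$N^{-1-\alpha/(1+\alpha)}$\\
$1\le\alpha\le2$&not covered&$N^{-1-\alpha/2}$&$N^{-1-\alpha/2}$&$N^{-1-\alpha/2}$\\
$2<\alpha<\infty$&not covered&$N^{-2}$&$N^{-2}$&$N^{-2}$\\
$\alpha=\infty$&$N^{-3/2}\log N$&$N^{-2}$&$N^{-2}$&$N^{-2}$\\\bottomrule
\end{tabular}
\caption{Worst-case excess of the MSE over $\tr\Lambda/N$. Logarithms are omitted in the first two rows.}\label{tab}
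\end{table}

\subsection{Error analysis of the estimators}
The first theorem sharpens and extends \eqref{eq:old}.

\begin{theorem}[MSE of GFQI]\label{th:gfqi}
Under Assumptions \ref{as:bound}--\ref{as:weights} and for large $N$, every GFQI solution satisfies
\[
\Big|\E\|\hb-\beta^*\|^2-\frac{\tr\Lambda}{N}\Big|\lesssim
\begin{cases}N^{-1-\alpha/2},&0<\alpha<2,\\ N^{-2}\sqrt{\log N},&\alpha=2,\\ N^{-2},&2<\alpha\le\infty.\end{cases}
\]
\end{theorem}

The second shows that the correction improves the exponent for $\alpha<1$ and does no harm for $\alpha>1$.

\begin{theorem}[MSE of corrected GFQI]\label{th:corr}
Under Assumptions \ref{as:bound}--\ref{as:weights} and for large $N$, the estimator \eqref{eq:corr} has the following properties.
\begin{enumerate}[leftmargin=*]
\item \textbf{Improvement}: If $\alpha\le1$, then
\[
\E\|\tb-\beta^*\|^2\le\frac{\tr\Lambda}{N}+O\big(N^{-1-\alpha/(1+\alpha)}\log^5N\big).
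\]
\item \textbf{Adaptivity}: If $\alpha>1$, then $\tb=\hb$ with probability $1-O(N^{-4})$, and $\tb$ satisfies the bound of Theorem \ref{th:gfqi}.
\end{enumerate}
\end{theorem}

Both theorems allow a misspecified working covariance. They also retain the efficiency property of \citet{hu2025}. Let $\phi^*=\E(D\mid A,S)$, suppose $\bfV=\Var(\bm\delta\mid\bfA,\bfS)$ has a bounded inverse, and put $\bm\Phi^*=\bm\phi^*\bfV^{-1}$. Since $W$ is the cross-covariance of $M^{-1}\bm\Phi\bm\delta$ and $\bm\Phi^*\bm\delta$, the matrix Cauchy--Schwarz inequality gives $\Lambda(\bm\Phi)\succeq\Lambda(\bm\Phi^*)$. Under completeness, $\phi^*$ is a fixed invertible linear transform of $\phi$ (Section \ref{sec:prop}). One may then use $\bm\phi\bfV^{-1}$ in place of $\bm\Phi^*$, so that only $\bfV$ has to be estimated.

\subsection{Minimax analysis}
The last theorem shows that none of these exponents can be improved.

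\begin{theorem}[Lower bounds]\label{th:lower}
Fix $\gamma\in(0,1)$, $M\ge1$ and $\alpha\in(0,\infty]$, and let $C_0$ be large enough in terms of $(\gamma,\alpha)$. There are a state space, two actions and features $\phi\in\mathbb R^5$ for which the following holds for large $N$. Let $\bm\Phi=\bm\phi$, and let $\mathcal P_\alpha$ be the set of laws of the data that satisfy Assumptions \ref{as:bound}--\ref{as:margin}.
\begin{enumerate}[leftmargin=*]
\item \textbf{All estimators}: Every estimator $\bar\beta$ satisfies
\[
\sup_{\mathcal P_\alpha}\Big\{\E\|\bar\beta-\beta^*\|^2-\frac{\tr\Lambda}{N}\Big\}\gtrsim
\begin{cases}N^{-1-e(\alpha)}/\log N,&\alpha<2,\\ N^{-2},&\alpha\ge2.\end{cases}
\]
\item \textbf{GFQI}: If $\alpha<2$, there is a law in $\mathcal P_\alpha$ under which every GFQI solution has $\E\|\hb-\beta^*\|^2-\tr\Lambda/N\gtrsim N^{-1-\alpha/2}$.
\end{enumerate}
Both statements remain true if $\mathcal P_\alpha$ is restricted to stationary, geometrically ergodic models whose linear class is closed under the Bellman optimality operator.
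\end{theorem}

The first bound continues to hold if $\tr\Lambda$ is replaced by its infimum over instruments, since this only increases the left side. Together, Theorems \ref{th:corr} and \ref{th:lower} identify the minimax remainder up to constants for $\alpha>2$, and up to logarithms for $\alpha\le2$. In particular, the order $N^{-3/2}$ in \eqref{eq:old} is the right one for $\alpha=1$, a case that the assumptions behind \eqref{eq:old} exclude. Since $e(\alpha)\to0$ as $\alpha\to0$, uniqueness of the optimal policy alone cannot guarantee a remainder of order $N^{-1-\epsilon}$ for any $\epsilon>0$.

We do not determine the exact logarithmic factors for $\alpha\le2$, and we do not track the dependence on $\gamma$ and $d$. The results are theoretical, and we have not tested \eqref{eq:corr} numerically.

\appendix
\section{Proofs}
Section \ref{sec:ass} lists the assumptions and some preliminary facts. We then prove Theorem \ref{th:gfqi}, Proposition \ref{prop}, Theorem \ref{th:corr} and Theorem \ref{th:lower}. Throughout, $N$ is large and $c,C$ denote positive constants.

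\subsection{Assumptions}\label{sec:ass}
Fix $C_0\ge1$ and $\alpha\in(0,\infty]$.
\begin{asump}[Boundedness]\label{as:bound}
The rewards, the features and the columns of $\bm\Phi$ have norm at most $C_0$.
\end{asump}
\begin{asump}[Realizability]\label{as:real}
$Q^*=\phi^\top\beta^*$ with $\|\beta^*\|\le C_0$. We set $\B=\{\beta:\|\beta\|\le2C_0\}$.
\end{asump}
\begin{asump}[Sampling]\label{as:mix}
The $O_i$ are identically distributed, and their strong mixing coefficient at lag $k$ is at most $e^{-k/C_0}$. Given $O_1,\ldots,O_{i-1},\bfA_i,\bfS_i$, each subject's mean reward and next-state law are those of the marginal MDP at that subject's own state and action.
\end{asump}
\begin{asump}[Identification]\label{as:id}
$\Psi(\beta)=P[\Phi\,\delta(\beta)]$ satisfies $\|\Psi(\beta)\|\ge\|\beta-\beta^*\|/C_0$ on $\B$.
\end{asump}
\begin{asump}[Margin]\label{as:margin}
$P\,\I\{\gap(S')\le t\}\le(C_0t)^\alpha$ for all $t>0$. For $\alpha=\infty$ this means that $\gap(S')\ge1/C_0$ almost surely.
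\end{asump}
\begin{asump}[Estimated instrument]\label{as:weights}
Either $\widehat{\bm\Phi}=\bm\Phi$, or $\widehat{\bm\Phi}=\bm\Phi_{\widehat\theta}$ and $\bm\Phi=\bm\Phi_{\theta_0}$, where
\[
\widehat\theta=N^{-1}\sum_iH(\bfA_i,\bfS_i,\bm\delta_i(\check\beta)),\qquad\theta_0=\E H(\bfA,\bfS,\bm\delta),\qquad\dim\theta\le C_0 .
\]
The pilot $\check\beta$ is a GFQI solution for a fixed instrument that satisfies Assumptions \ref{as:bound} and \ref{as:id}. The map $H$ and its first two derivatives in the last argument are bounded by $C_0$ on the convex hull of the possible TD errors. The columns of $\bm\Phi_\theta$ and their first three derivatives in $\theta$ are bounded by $C_0$ for $\|\theta-\theta_0\|\le1/C_0$.
\end{asump}

By Assumption \ref{as:mix} and the Bellman equation, $\bm\Phi(\bfA_i,\bfS_i)\bm\delta_i$ is a martingale difference sequence for every bounded instrument. Assumption \ref{as:margin} implies the same condition with any smaller exponent, so we may take $\alpha\le3$ when proving upper bounds.

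For $\Delta=\beta-\beta^*$ we have
\begin{equation}\label{eq:dec}
\delta(\beta)=\delta-D^\top\Delta+\gamma r(\beta),\qquad r(\beta)=\gap_{\pi^*(S')}(S';\beta),
\end{equation}
and
\begin{equation}\label{eq:r}
0\le r(\beta)\le\{\phi(\pi_\beta(S'),S')-\phi(\pi^*(S'),S')\}^\top\Delta\le2C_0\|\Delta\|\,\I\{\gap(S')\le2C_0\|\Delta\|\}.
\end{equation}
Indeed, the third expression vanishes if the two actions agree, and is at least $r(\beta)+\gap(S')$ otherwise. Hence $\Psi(\beta)=-W\Delta+O(\|\Delta\|^{1+\alpha})$, and Assumption \ref{as:id} gives $\|W^{-1}\|\le C_0$.

A \emph{centred average} is a quantity $\bar\xi=N^{-1}\sum_i\xi(O_i)$, where $\xi$ is bounded and has mean zero. Let $\Gamma(t)=\PN\I\{\gap(S')\le t\}$.

\begin{lemma}\label{lem}
Scalar centred averages and $\Gamma$ have the following properties.
\begin{enumerate}[label=(\alph*)]
\item $\|\bar\xi\|_{L^p}\lesssim N^{-1/2}$ for each fixed $p$, and $|\bar\xi|\lesssim\sqrt{\log N/N}$ with probability $1-O(N^{-5})$.
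\item $|\E(\bar\xi_1\bar\xi_2\bar\xi_3)|\lesssim N^{-2}$.
\item $\|\Gamma(t)\|_{L^2}\lesssim t^\alpha+(t^\alpha\log N/N)^{1/2}$ for $t\ge N^{-1/2}$.
\end{enumerate}
\end{lemma}
\begin{proof}
For bounded centred variables with geometric strong mixing, stationary or not, Theorem 1 of \citet{mpr2009} states that
\[
\Pr(N|\bar\xi|\ge x)\le2\exp\{-cx^2/(N+x\log N\log\log N)\},\qquad x\ge0 .
\]
This gives (a). For $i\le j\le k$, the covariance inequality for mixing variables, applied across the longer of the two lags, gives $|\E\,\xi_1(O_i)\xi_2(O_j)\xi_3(O_k)|\lesssim e^{-\max(j-i,k-j)/C_0}$. The sum of these bounds over all triples is $O(N)$, which gives (b). Finally, $\Gamma(t)$ averages $N$ variables in $[0,1]$ with a mean $p\lesssim t^\alpha$. Its variance is at most $CN^{-1}\sum_{k\ge0}\min(p,e^{-k/C_0})\lesssim p\log(e/p)/N$, which gives (c).
\end{proof}

\subsection{Proof of Theorem \ref{th:gfqi}}
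Let $U$ be $N^{-1/2}$ plus the sum of the norms of the finitely many centred averages that occur in Steps 1 and 2. By Lemma \ref{lem}(a), $\|U\|_{L^p}\lesssim N^{-1/2}$. Let $\cE$ be the event on which the following hold:
\begin{itemize}
\item $\hb$ and $\check\beta$ solve their equations up to $N^{-2}$;
\item $U\le C\sqrt{\log N/N}$;
\item $\Gamma(\lambda)$, $G_\ell(\beta^*)$ and $g_\ell(\beta^*)$, $\ell\in\mathcal L$, are within $C\sqrt{\log N/N}$ of their means.
\end{itemize}
Then $\Pr(\cE^c)=O(N^{-4})$. Steps 1 and 2 take place on $\cE$.

\smallskip\noindent\textbf{Step 1: localization.} Suppose first that the instrument is fixed. Then $\PN[\widehat\Phi\delta]=O(U)$, and $\widehat W=\PN[\widehat\Phi D^\top]$ equals $W+O(U)$. For a small constant $t_0\le1$ we have $\Gamma(2C_0t_0)\le(2C_0^2t_0)^\alpha+U$. By \eqref{eq:dec} and \eqref{eq:r}, we can therefore choose $t_0$ so that
\begin{equation}\label{eq:local}
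\|\Delta+W^{-1}\Psi_N(\beta^*+\Delta)\|\le CU+\|\Delta\|/2\qquad\text{whenever }\|\Delta\|\le t_0 .
\end{equation}
Both $\Psi_N$ and $\Psi$ are Lipschitz. A finite net thus shows that $\sup_\B\|\Psi_N-\Psi\|\le t_0/(2C_0)$. Assumption \ref{as:id} then gives $\|\hb-\beta^*\|\le t_0$, and \eqref{eq:local} gives $\|\hb-\beta^*\|\lesssim U$.

If the instrument is estimated, this argument applies to the pilot. Hence $\widehat\theta-\theta_0=O(U)$ and $\widehat\Phi-\Phi=O(U)$ uniformly, and the same argument applies to $\hb$.

\smallskip\noindent\textbf{Step 2: expansion.} From now on let $\Delta=\hb-\beta^*$, let $\Gamma=\Gamma(CU)$ for a large $C$, and put
\[
L=W^{-1}\PN[\Phi\delta],\qquad Z=\gamma W^{-1}\PN[\Phi\,r(\hb)],\qquad\varrho=\PN r(\hb).
\]
By \eqref{eq:r}, $\|Z\|\lesssim\varrho\lesssim U\Gamma$. By \eqref{eq:dec},
\begin{equation}\label{eq:ee}
W\Delta=\PN[\widehat\Phi\delta]-(\widehat W-W)\Delta+\gamma\PN[\widehat\Phi\,r(\hb)]+O(N^{-2}).
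\end{equation}
We claim that
\begin{equation}\label{eq:exp}
\Delta=L+L_2+Z+O(U^3+U^2\Gamma),
\end{equation}
where each coordinate of $L_2$ is a finite sum of products of two centred averages.

For a fixed instrument, \eqref{eq:ee} first gives $\Delta=L+O(U^2+U\Gamma)$. Substituting this into \eqref{eq:ee} gives \eqref{eq:exp} with $L_2=-W^{-1}(\widehat W-W)L$.

For an estimated instrument, expand $H$ to first order and apply \eqref{eq:dec} and the preceding case to $\check\beta$. This gives $\widehat\theta-\theta_0=\bar\xi+O(U^2+U\Gamma)$ for a centred average $\bar\xi$. The quantities $\PN[\partial_k\Phi\,\delta]$ and $\PN[\partial_k\partial_l\Phi\,\delta]$, with derivatives taken at $\theta_0$, are centred averages as well. Taylor expansion in $\theta$ yields
\begin{align*}
\PN[\widehat\Phi\delta]&=\PN[\Phi\delta]+\textstyle\sum_k\bar\xi_k\,\PN[\partial_k\Phi\,\delta]+O(U^3+U^2\Gamma),\\
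\widehat W-W&=(\PN-P)[\Phi D^\top]+\textstyle\sum_k\bar\xi_k\,P[\partial_k\Phi\,D^\top]+O(U^2+U\Gamma),\\
\PN[\widehat\Phi\,r(\hb)]&=\PN[\Phi\,r(\hb)]+O(U^2\Gamma).
\end{align*}
The same two substitutions in \eqref{eq:ee} now give \eqref{eq:exp}.

\smallskip\noindent\textbf{Step 3: expectations.} The martingale property gives $\E\|L\|^2=\tr\Lambda/N$, and Lemma \ref{lem}(b) gives $\E\langle L,L_2\rangle=O(N^{-2})$. The variables $\Delta$, $L$ and $L_2$ are bounded on $\cE^c$. Squaring \eqref{eq:exp} and using $U^3\Gamma\le U^4+U^2\Gamma^2$, we obtain
\begin{equation}\label{eq:mse}
\E\|\Delta\|^2=\frac{\tr\Lambda}{N}+2\E[\langle L,Z\rangle\I_\cE]+O\big(N^{-2}+\E[U^2\Gamma^2\I_\cE]\big).
\end{equation}
Both expectations on the right are $O(\E[U^2\Gamma])$. Split according to $\sqrt NU\in[2^k,2^{k+1})$, $k\ge0$, and apply the Cauchy--Schwarz inequality and Lemma \ref{lem}:
\begin{align*}
N\,\E[U^2\Gamma]&\lesssim\sum_{k\ge0}4^k\Pr(\sqrt NU\ge2^k)^{1/2}\,\|\Gamma(C2^{k+1}N^{-1/2})\|_{L^2}\\
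&\lesssim N^{-\alpha/2}+N^{-1/2-\alpha/4}\sqrt{\log N}.
\end{align*}
The last expression is $O(N^{-\alpha/2})$ for $\alpha<2$, $O(N^{-1}\sqrt{\log N})$ for $\alpha=2$, and $O(N^{-1})$ for $\alpha>2$. \qed

\subsection{Proof of Proposition \ref{prop}}\label{sec:prop}
Suppose that the linear class is closed under the Bellman optimality operator, that Assumptions \ref{as:bound}--\ref{as:mix} and \ref{as:margin} hold, and that $W^{-1}$ is bounded. Put $|v|_\phi=\sup_{a,s}|\phi(a,s)^\top v|$. Since $\|v\|\lesssim\|Wv\|\lesssim|v|_\phi\lesssim\|v\|$, this is a norm. The Bellman operator acts on coefficients as a map $T$ that is a $\gamma$-contraction in this norm, and
\begin{equation}\label{eq:complete}
\E[\delta(\beta)\mid\bfA,\bfS]=\phi(A,S)^\top(T\beta-\beta),\qquad\Psi(\beta)=\Xi\,(T\beta-\beta),\qquad\Xi=P[\Phi\phi^\top].
\end{equation}
The derivative $-W$ of $\Psi$ at $\beta^*$ is invertible, so $\Xi$ is invertible. The derivative of $T$ at $\beta^*$ is $I-\Xi^{-1}W$, and its operator norm for $|\cdot|_\phi$ is at most $\gamma$. Hence $\Xi^{-1}$ is bounded. Differentiating the first identity in \eqref{eq:complete} also gives $\phi^{*\top}=\phi^\top\Xi^{-1}W$ almost surely.

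\smallskip\noindent\textbf{Part (i).} Reward realizability and completeness make the class closed and $Q^*$ linear. Independent, stationary, geometrically ergodic clusters give Assumption \ref{as:mix}. The gap gives Assumption \ref{as:margin}, and stability bounds $W^{-1}$. Assumption \ref{as:id} follows on all of $\mathbb R^d$ from \eqref{eq:complete} and $|T\beta-\beta|_\phi\ge(1-\gamma)|\beta-\beta^*|_\phi$.

\smallskip\noindent\textbf{Part (ii).} We work on the event where the deviation bounds of Lemma \ref{lem}(a) hold for the averages involved and the pilot, if any, solves its equation. If the pilot is computed by either method of the proposition, this event has probability $1-O(N^{-5})$, by the fixed-instrument case. (For an arbitrary pilot the failure probability is at most $2N^{-4}$, which serves equally well in all our proofs.)

By \eqref{eq:local}, the continuous map $\Delta\mapsto\Delta+W^{-1}\Psi_N(\beta^*+\Delta)$ sends the ball of radius $t_0$ into itself. By Brouwer's theorem $\Psi_N$ has a zero in $\B$, which proves the first claim.

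For the second, let $\widehat T$ be the update \eqref{eq:iter}. By a finite net, $|\widehat T\beta-T\beta|_\phi$ is below any prescribed constant uniformly on $\{|\beta-\beta^*|_\phi\le C_0^2\}$, a set that contains $\beta^{(0)}$. The iterates therefore enter any prescribed ball $\|\beta-\beta^*\|\le t$ after $O(1)$ steps and remain there. On this ball $r(\cdot)$ is $2C_0$-Lipschitz and vanishes unless $\gap(S')\le2C_0t$. By \eqref{eq:dec}, the Lipschitz constant of $\widehat T$ there is at most $\gamma+O(U)+O(\Gamma(2C_0t))$, which is below $\sqrt\gamma$ for small $t$. Thus $\|\Psi_N(\beta^{(K)})\|\lesssim\|\beta^{(K+1)}-\beta^{(K)}\|\lesssim\gamma^{K/2}\le N^{-5/2}$. \qed

\subsection{Proof of Theorem \ref{th:corr}}
We always have $\|\tb-\hb\|\lesssim\lambda\log N$, so $\cE^c$ contributes $O(N^{-4})$ to the MSE. We work on $\cE$, where $\|\Delta\|\lesssim U=o(\lambda)$. Write $G_\ell^*=G_\ell(\beta^*)$, and note that $\|g_\ell\|\le2C_0|\cA|G_\ell$.

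\smallskip\noindent\textbf{Step 1: sensitivity, and the case $\alpha>1$.} Each $\gap_a(s;\cdot)$ is $2C_0$-Lipschitz, so $\log\kappa_{a,\ell}$ is $(4C_0/\ell)$-Lipschitz. The sum defining $G_\ell$ runs over all gaps but the smallest, and order statistics preserve Lipschitz constants. Hence $\log G_\ell$ is $(4C_0/\ell)$-Lipschitz too. Since $\omega\circ\exp$ is Lipschitz, we obtain
\begin{equation}\label{eq:sens}
\begin{gathered}
G_\ell(\hb)\asymp G^*_\ell,\qquad|\omega_\ell(\hb)-\omega_\ell(\beta^*)|\lesssim\|\Delta\|/\ell,\\
|\kappa_{a,\ell}(\hb)-\kappa_{a,\ell}(\beta^*)|\lesssim\kappa_{a,\ell}(\beta^*)\|\Delta\|/\ell .
\end{gathered}
\end{equation}
Moreover, $\E G_\ell^*\le\int_0^\infty2(1+u)^{-3}P\,\I\{\gap(S')\le u\ell\}\,du$. Therefore
\begin{equation}\label{eq:G}
G_\ell^*\lesssim\ell^{\min(\alpha,3/2)}+\sqrt{\log N/N}.
\end{equation}
If $\alpha>1$, this is $o(\ell)$ uniformly on $\mathcal L$. As $\ell^2\le4\lambda$, both arguments of $\omega$ in \eqref{eq:corr} are then $o(1)$. So $\tb=\hb$ on $\cE$, which proves the second part.

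From now on let $\alpha\le1$ and $\varepsilon=\lambda^{2\alpha/(1+\alpha)}$. Then $\lambda\le\varepsilon$, $\lambda^{2\alpha}\le\varepsilon$, $G_\ell^*\lesssim\ell^\alpha$ and $\Gamma\le\Gamma(\lambda)\le4|\cA|G_\lambda^*\lesssim\lambda^\alpha$.

\smallskip\noindent\textbf{Step 2: every scale in use is cheap.} Call $\ell$ \emph{active} if $\omega_\ell(\hb)+\omega_\ell(\beta^*)>0$. We claim that
\begin{equation}\label{eq:cheap}
\lambda G_\ell^*/\ell+(G_\ell^*)^2\lesssim\varepsilon\qquad\text{for every active }\ell .
\end{equation}
By \eqref{eq:sens}, an active scale has $G_\ell^*\asymp\ell$ or $G_\ell^*\asymp\lambda/\ell$. In the first case the left side of \eqref{eq:cheap} is $O(\lambda+\ell^2)=O(\lambda)$. In the second it is $O(\lambda^2/\ell^2)$, and $\lambda/\ell\lesssim\ell^\alpha$ forces $\ell\gtrsim\lambda^{1/(1+\alpha)}$. This proves \eqref{eq:cheap}. In particular,
\begin{equation}\label{eq:gsize}
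\|g(\hb)\|+\|g(\beta^*)\|\lesssim\sqrt\varepsilon\log N .
\end{equation}

\smallskip\noindent\textbf{Step 3: some scale is used when needed.} Let $\Omega=\sum_\ell\omega_\ell(\hb)$. We show that $G_\lambda(\hb)>\lambda$ implies $\Omega\ge1$. Put $x_\ell=G_\ell(\hb)/\ell$ and $y_\ell=\ell G_\ell(\hb)/\lambda$. Then $x_\lambda>1$ and $y_\lambda<1$. The largest scale is at least $\sqrt\lambda$, so it has $y_\ell\ge x_\ell$. Hence there is a first scale $\ell>\lambda$ with $x_\ell\le1$ or $y_\ell\ge1$. Since $G_{\ell/2}\le G_\ell\le4G_{\ell/2}$, this scale has $x_\ell>1/2$ and $y_\ell<8$. One of $x_\ell,y_\ell$ thus lies in $[1/2,8]$, and $\Omega\ge1$.

It follows that
\begin{equation}\label{eq:cancel}
\langle L,Z\rangle-\lambda\Omega\varrho\le C\lambda^3 .
\end{equation}
Indeed, $\langle L,Z\rangle\le CU\varrho\le\lambda\varrho$. If $G_\lambda(\hb)>\lambda$, the left side of \eqref{eq:cancel} is therefore nonpositive. Otherwise $\varrho\lesssim U\Gamma\lesssim\lambda G^*_\lambda\lesssim\lambda^2$.

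\smallskip\noindent\textbf{Step 4: the gain from shrinkage.} Abbreviate $\phi_a=\phi(a,S')$, $\widehat a=\pi_{\hb}(S')$ and $a^*=\pi^*(S')$. Then
\[
g_\ell(\hb)-g_\ell(\beta^*)=\PN\Big[(\phi_{\widehat a}-\phi_{a^*})\sum_a\kappa_{a,\ell}(\hb)\Big]+\PN\sum_{a\ne a^*}\{\kappa_{a,\ell}(\hb)-\kappa_{a,\ell}(\beta^*)\}(\phi_{a^*}-\phi_a).
\]
Since $\sum_a\kappa_{a,\ell}\ge1$, the inner product of the first term with $\Delta$ is at least $\varrho$, by \eqref{eq:r}. By \eqref{eq:sens}, the second term is $O(\|\Delta\|G_\ell^*/\ell)$, and so is $\{\omega_\ell(\hb)-\omega_\ell(\beta^*)\}g_\ell(\beta^*)$. Summing over active scales and using \eqref{eq:cheap} gives
\begin{equation}\label{eq:gain}
\lambda\langle\Delta,g(\hb)-g(\beta^*)\rangle\ge\lambda\Omega\varrho-C\lambda^2\varepsilon\log N .
\end{equation}

\smallskip\noindent\textbf{Step 5: conclusion.} Let $\bar g$ be the deterministic vector obtained from $g(\beta^*)$ by replacing each $G_\ell^*$ and $g_\ell(\beta^*)$ with its mean. On the convex cone $\{\|z\|\le2C_0|\cA|G\}$, the map $(G,z)\mapsto\omega(G/t)z$ is Lipschitz uniformly in $t>0$, because $\omega'(G/t)\ne0$ requires $G/t\le16$. Hence $\|g(\beta^*)-\bar g\|\lesssim\lambda\log N$. Also $\|\Delta-L\|\lesssim U^2+U\Gamma\lesssim\lambda^{1+\alpha}$. With \eqref{eq:gsize}, this gives
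\begin{equation}\label{eq:cross}
\lambda\langle\Delta,g(\beta^*)\rangle=\lambda\langle L,\bar g\rangle+O(\lambda^2\varepsilon\log N).
\end{equation}
Expanding the square and using \eqref{eq:gsize}, \eqref{eq:gain} and \eqref{eq:cross}, we find that on $\cE$,
\[
\|\tb-\beta^*\|^2\le\|\Delta\|^2-2\lambda\Omega\varrho-2\lambda\langle L,\bar g\rangle+C\lambda^2\varepsilon\log^2N .
\]
Take expectations. Since $\E L=0$, the third term contributes $O(N^{-4})$. Now apply \eqref{eq:mse}, \eqref{eq:cancel} and $U^2\Gamma^2\lesssim\lambda^2\varepsilon$ to obtain
\[
\E\|\tb-\beta^*\|^2-\frac{\tr\Lambda}{N}\le C\lambda^2\varepsilon\log^2N\le CN^{-1-\alpha/(1+\alpha)}\log^5N.
\]
This proves the first part. \qed

\subsection{Proof of Theorem \ref{th:lower}}
\textbf{The models.} The state space is $\{o\}\cup[-2,2]$ and the actions are $0$ and $1$. A model is indexed by $b\in(0,1)$ and a distribution $\mu$ on $[-2,2]$. With $e_1,\ldots,e_5$ the standard basis, it is specified as follows.
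\begin{center}
\begin{tabular}{c|c|c|c}\toprule
$(a,s)$&Reward&Next state&$\phi(a,s)$\\\midrule
$(0,o)$&$0$&$X\sim\mu$&$e_1$\\
$(1,x)$&$Y\sim\mathrm{Bernoulli}(b)$&$o$&$e_2$\\
$(0,x)$&$x$&$o$&$e_3+xe_4$\\
$(1,o)$&$-1$&$o$&$e_5$\\\bottomrule
\end{tabular}
\end{center}
We observe $N$ steps of one stationary trajectory under uniformly random actions, shared by all $M$ members of the cluster. The four rows have stationary probabilities $1/3,1/6,1/6,1/3$. The law of the sequence of rows does not depend on $(b,\mu)$. Given this sequence, the $X$'s and the $Y$'s are independent samples.

Put
\[
f=\int\max(b,x)\,d\mu(x),\quad F(b)=\mu\{x<b\},\quad\sigma^2=b(1-b),\quad\bc=\frac{\gamma\,(1,\gamma,\gamma,0,\gamma)^\top}{1-\gamma^2}.
\]
Substitution in the Bellman equation gives
\[
\beta^*=e_4-e_5+b\,e_2+f\bc,\qquad\gap(o)\ge1,\qquad\gap(x)=|b-x| .
\]
The linear class is closed under the Bellman operator. Every state leads to $o$ with probability at least $1/2$, so the mixing is uniformly geometric. Each $\mu$ below has two atoms of mass at least $1/20$ at distance at least one. Thus $P[\phi\phi^\top]$ has a bounded inverse, and Assumption \ref{as:id} follows from \eqref{eq:complete}. Only the margin condition remains to be checked in each case.

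Let $\bv=e_2+F(b)\bc$, which equals $\partial_b\beta^*$ when $\mu\{b\}=0$. Direct calculation gives $W\bc=\gamma e_1/3$ and $W\bv=e_2/6$. The TD error is $\gamma\{\max(b,X)-f\}$ in the first row, $Y-b$ in the second, and zero otherwise. Hence
\begin{equation}\label{eq:L}
\begin{gathered}
L=\frac{6\bv}{N}\sum(Y-b)+\frac{3\bc}{N}\sum\{\max(b,X)-f\},\\
\tr\Lambda=6\sigma^2\|\bv\|^2+3\|\bc\|^2\Var_\mu\{\max(b,X)\}.
\end{gathered}
\end{equation}

\smallskip\noindent\textbf{Part 1 for $\alpha\ge2$.} Let $\mu$ be uniform on $\{-2,-1\}$. Then all gaps are at least one, $f=b$, and $\tr\Lambda=6\sigma^2\|\bv\|^2$ with $\bv$ constant. Give $b$ the $\mathrm{Beta}(0.005,0.005)$ prior, and let $n$ be the number of observed $Y$'s. By conjugacy, the Bayes risk is $\|\bv\|^2\,\E\sigma^2\,\E(n+0.01)^{-1}$.

We have $\E n=N/6$. Given the states, the actions outside $o$ are independent fair coins, so $\Var n\ge N/12$. With $y=n+0.01\le N+1$ and $\bar y=\E y$,
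\[
\E\frac1y=\frac1{\bar y}+\E\frac{(y-\bar y)^2}{\bar y^2y}\ge\frac1{\bar y}+\frac1{24\bar y^2}\ge\frac6N+\frac1{N^2}.
\]
So the Bayes risk exceeds the prior mean of $\tr\Lambda/N$ by at least $cN^{-2}$.

\smallskip\noindent\textbf{Part 1 for $\alpha<2$.} We put $b$ on a lattice that is finer than the data can resolve, and we place kinks of $\beta^*$ just above lattice points. The slope of $\beta^*$ at the lattice points then understates the slope that an estimator has to follow.

\smallskip\noindent\textit{Step 1: the prior.} Let $w=(N\log N)^{-1/2}/20$, $b_j=1/2+jw$ and $\eta=w^\alpha$. For a large constant $C_1$, chosen at the end, set
\[
\ell=\begin{cases}\{C_1/(Nw)\}^{1/(1+\alpha)},&\alpha\le1,\\1/4,&1<\alpha<2,\end{cases}\qquad p=\lceil(\ell/w)^{1-\alpha}\rceil,\qquad\varepsilon=\eta/p .
\]
The ratio $\ell/w$ grows at least like a power of $N$. If $\alpha\le1$, then $\varepsilon$ is within a factor two of $w\ell^{\alpha-1}=C_1/(N\ell^2)$. If $\alpha>1$, then $\varepsilon=w^\alpha$. In both cases
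\begin{equation}\label{eq:eps}
\varepsilon\gtrsim N^{-e(\alpha)}/\log N,\qquad\text{so that}\qquad\eta^2+N^{-1}\log N=o(\varepsilon).
\end{equation}

Let $\mu_0$ have a \emph{small atom} of mass $\eta$ at $b_j+w/4$ for every multiple $j$ of $p$ with $|jw|\le\ell/2$. The small atoms have total mass $\nu\asymp\varepsilon\ell/w$. This is of order $\ell^\alpha$ if $\alpha\le1$ and $w^{\alpha-1}$ otherwise, so $\nu\log N\to0$. The remaining mass is split equally between $-1$ and $2$.

For a function $h$ on the support of $\mu_0$, let $d\mu_h\propto e^h\,d\mu_0$. Call $h$ \emph{good} if $\max|h|\le1$. For good $h$, the masses of $\mu_h$ are within a factor $e^2$ of those of $\mu_0$. The small atoms in an interval of length $t$ then have mass at most
\begin{equation}\label{eq:mass}
C\min(\eta+t\varepsilon/w,\ \nu).
\end{equation}
This is $O(t^\alpha)$ for $t\ge w/4$, and no atom is closer than $w/4$ to the lattice. So the model $(b_j,\mu_h)$ lies in $\mathcal P_\alpha$ whenever $|jw|\le\ell$ and $h$ is good.

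Let $B(t)=\exp\{-1/(1-t^2)\}\I\{|t|<1\}$. We use the standard bound $\|B^{(i)}\|_\infty\le(Ci^2)^i$ for $i\ge1$. Put $\chi(b)=B((b-1/2)/\ell)^2$. Under the prior, $b=b_j$ with probability proportional to $\chi(b_j)$. Independently, $h$ is a Brownian motion on $[-1,2]$ with $h(-1)=0$ and variance $(30\log N)^{-1}$ per unit length. It is good with probability $1-O(N^{-5})$.

\smallskip\noindent\textit{Step 2: an information inequality.} We may assume $\bar\beta\in\B$. Let $m(b,h)=\E_{b,h}\bar\beta$ and $u=m-\beta^*$. Let $\bar F$ be the convolution of $F$ with the density proportional to $B(\cdot/\tau)$, where $\tau=(w\ell\log N)^{1/2}\le\ell$. Put $\bar\bv=e_2+\bar F(b)\bc$.

Write $\partial_h$ for the derivative in $h$ in the direction $\max(b,\cdot)$. The scores for $\partial_b$ and $\partial_h$ are $\sigma^{-2}\sum(Y-b)$ and $\sum\{\max(b,X)-f\}$. The latter sum includes the initial state if that state is not $o$. Moreover, $\partial_h\beta^*=\bc\Var_{\mu_h}\{\max(b,X)\}$.

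Define $\bar L$ as in \eqref{eq:L}, using these sums and $\bar\bv$ in place of $\bv$. Then
\[
\E\|\bar\beta-\beta^*\|^2\ge\|u\|^2+2\E\langle\bar\beta-m,\bar L\rangle-\E\|\bar L\|^2,
\]
where
\begin{align*}
N\,\E\langle\bar\beta-m,\bar L\rangle&=6\sigma^2\langle\bar\bv,\partial_bm\rangle+3\langle\bc,\partial_hm\rangle,\\
N\,\E\|\bar L\|^2&=6\sigma^2\|\bar\bv\|^2+3\|\bc\|^2\Var_{\mu_h}\{\max(b,X)\}+O(N^{-1}).
\end{align*}
Substituting $m=\beta^*+u$ shows that, at each lattice point and for every $h$,
\begin{align}
N\,\E\|\bar\beta-\beta^*\|^2-\tr\Lambda\ \ge\ &\underbrace{\tfrac N2\|u\|^2+12\sigma^2\langle\bar\bv,\partial_bu\rangle}_{I_1}+\underbrace{\tfrac N2\|u\|^2+6\langle\bc,\partial_hu\rangle}_{I_2}\notag\\
&-6\sigma^2\|\bv-\bar\bv\|^2-C/N.\label{eq:CR}
\end{align}
Every term is $O(N)$, so the $h$ that are not good contribute $O(N^{-4})$ to its prior mean. For good $h$, \eqref{eq:eps} and \eqref{eq:mass} give
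\begin{equation}\label{eq:smooth}
\|\bv-\bar\bv\|^2\lesssim(\eta+\tau\varepsilon/w)^2\lesssim\eta^2+\varepsilon\nu\log N=o(\varepsilon).
\end{equation}

\smallskip\noindent\textit{Step 3: the term $I_2$.} Fix $b$. The increments of $h$ between consecutive atoms are independent Gaussians. Adding a constant to $h$ leaves $\mu_h$ unchanged, and $\max(b,\cdot)$ is $1$-Lipschitz. Gaussian integration by parts in the increments therefore gives $\E_h\partial_hu=\E_h(u\zeta)$ for a Gaussian variable $\zeta$ with $\E\zeta^2\le90\log N$. Completing the square,
\begin{equation}\label{eq:I2}
\E_hI_2\ge-CN^{-1}\log N .
\end{equation}

\smallskip\noindent\textit{Step 4: smooth functions do not see the lattice.} Fix a good $h$. Primes denote derivatives in $b$. Let $q=\chi\sigma^2\bar\bv$, which is supported in $[1/4,3/4]$, and write $\mathsf S[\psi]=w\sum_j\psi(b_j)$. On this interval,
\[
\beta^*(b)=\beta_{\rm aff}(b)+\bc\sum_x\mu_h\{x\}(b-x)_+,
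\]
where $\beta_{\rm aff}$ is affine with bounded coefficients and the sum runs over the small atoms. We claim that $\Theta=\langle q,m-\beta_{\rm aff}\rangle$ satisfies
\begin{equation}\label{eq:poisson}
\mathsf S[\Theta']=O(N^{-4}).
\end{equation}

Given $n\le N$ Bernoulli observations, the likelihood ratio of $b+t$ to $b$ is $\prod\{1+t(Y-b)/\sigma^2\}$. Its $i$th derivative at $t=0$ has second moment $(i!)^2\binom ni\sigma^{-2i}\le(6iN)^i$. Hence $\|m^{(i)}\|\le C(6iN)^{i/2}$.

Let $k=\lceil5\log N\rceil$. As $\tau\sqrt N$ grows at least like a power of $N$, we have $\|q^{(i)}\|\le C(Ci^2/\tau)^i\le CN^{i/2}$ for $1\le i\le k+1$. Leibniz's rule gives $\|\Theta^{(k+1)}\|_\infty\le C(7\sqrt{N\log N})^{k+1}$. Since $\int\Theta'=0$, Poisson summation and $k$ integrations by parts yield
\[
|\mathsf S[\Theta']|\le\sum_{l\ne0}\Big(\frac{w}{2\pi|l|}\Big)^k\|\Theta^{(k+1)}\|_{L^1}\lesssim\sqrt{N\log N}\,(7/20)^k .
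\]
As $7/20<e^{-1}$, this proves \eqref{eq:poisson}.

\smallskip\noindent\textit{Step 5: the kinks do see the lattice.} We have $\eta\lesssim\sqrt\varepsilon\lesssim\sqrt{w/\ell}\le\tau/\ell$ and $\varepsilon/w\lesssim1/\ell$. So \eqref{eq:mass} gives $|\bar F^{(i)}|\lesssim\tau^{1-i}/\ell$ on the support of $q$, for $i=1,2,3$. Consequently
\[
\|q'\|^2\lesssim\chi/\ell^2,\qquad\|q''\|\lesssim1/(\tau\ell),\qquad\|q'''\|\lesssim1/(\tau^2\ell).
\]
For a small atom $x=b_i+w/4$, let $\psi_x(b)=\{\langle q(b),\bc\rangle(b-x)_+\}'$. Then $\int_x^\infty\psi_x=0$ and $\int_x^\infty|\psi_x''|\lesssim\ell/\tau^2=1/(w\log N)$. The points $b_j$ with $j>i$ are the midpoints of consecutive intervals of length $w$ that start at $x+w/4$. By the midpoint rule,
\[
\mathsf S[\psi_x]=\int_{x+w/4}^\infty\psi_x+O\Big(\frac{w}{\log N}\Big)=-\frac w4\langle q(x),\bc\rangle+O\Big(\frac{w}{\log N}\Big)\le-cw .
\]
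The last step uses $\chi(x)\gtrsim1$ and $\langle\bar\bv,\bc\rangle\ge\langle e_2,\bc\rangle>0$.

Now $\langle q,u'\rangle=\Theta'-\sum_x\mu_h\{x\}\psi_x-\langle q',u\rangle$. Also, $\frac N2\chi\|u\|^2-12\langle q',u\rangle$ is at least $-C/(N\ell^2)$, and it vanishes off the support of $\chi$. Since $\mathsf S[\chi]\asymp\ell$ and $w\nu\asymp\varepsilon\ell$, we conclude from \eqref{eq:poisson} that
\begin{equation}\label{eq:I1}
\frac{\mathsf S[\chi I_1]}{\mathsf S[\chi]}\ge c\,\varepsilon-\frac{C}{N\ell^2}-O(N^{-3}),
\end{equation}
where $c$ and $C$ do not depend on $C_1$.

\smallskip\noindent\textit{Step 6: conclusion.} If $\alpha>1$, then $1/(N\ell^2)=o(\varepsilon)$. If $\alpha\le1$, then $1/(N\ell^2)\le2\varepsilon/C_1$, and we take $C_1$ large. By \eqref{eq:eps}, \eqref{eq:smooth}, \eqref{eq:I2} and \eqref{eq:I1}, the prior mean of the left side of \eqref{eq:CR}, restricted to good $h$, is at least $c\varepsilon/4$. Some model in $\mathcal P_\alpha$ therefore has an excess of at least $c\varepsilon/(4N)$, and \eqref{eq:eps} gives the claim.

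\smallskip\noindent\textbf{Part 2.} Let $b=1/2$. Let $\mu$ have mass $\eta=N^{-\alpha/2}$ at $x=b+N^{-1/2}$, with the rest split equally between $-1$ and $2$. Assumption \ref{as:margin} holds because $\eta=|x-b|^\alpha$.

On $\cE$, $r(\hb)$ vanishes unless $S'=x$. There it equals $(z^\top\Delta-N^{-1/2})_+$, where $z=e_2-e_3-xe_4$. Therefore
\[
Z=3\bc\;\PN\I\{S'=x\}\,(z^\top\Delta-N^{-1/2})_+ .
\]
Write \eqref{eq:L} as $\sqrt NL=\zeta_1\bv+\zeta_2\bc$. Conditioning on the sequence of rows shows that $(\zeta_1,\zeta_2)$ converges in law to a pair of independent centred normal variables, the first with variance $3/2$. Since $z^\top\bv=1$ and $z^\top\bc=0$, \eqref{eq:exp} gives $\sqrt Nz^\top\Delta=\zeta_1+o_p(1)$.

The variance bound in the proof of Lemma \ref{lem}(c) shows that $3\,\PN\I\{S'=x\}/\eta\to1$ in $L^2$. Moreover, $N\|L\|\|\Delta\|\I_\cE\lesssim NU^2$ is bounded in $L^4$. By uniform integrability, with $\zeta\sim\mathcal N(0,3/2)$,
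\[
\frac N\eta\,\E[\langle L,Z\rangle\I_\cE]\ \longrightarrow\ \langle e_2+\bc/2,\bc\rangle\,\E[\zeta(\zeta-1)_+]>0 .
\]
Finally, $U^2\Gamma^2\lesssim\lambda^{2+2\min(\alpha,1)}$ on $\cE$. For $\alpha<2$ the error term in \eqref{eq:mse} is thus $o(\eta/N)$, and the claim follows. \qed

\end{document}
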